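\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\s}{\bm{s}}
\newcommand{\uu}{\bm{u}}
\newcommand{\dd}{\bm{d}}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Frank-Wolfe Has the Optimal Leading Constant\\ for Non-Convex Objectives in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best possible worst-case rate for the Frank-Wolfe gap, including its leading constant, on non-convex problems over compact convex domains of unrestricted dimension. If the objective has curvature constant at most $C$, its negative has curvature constant at most $\mu\in(0,\infty]$, and the initial suboptimality is at most $h_0$, then the optimal gap after $t$ iterations is $(1+o(1))\sqrt{C\min\{2h_0,\mu\}/t}$. The plain Frank-Wolfe algorithm attains it. The lower bound holds for randomized methods that know the domain, query many feasible points in parallel and see derivatives of all orders. In particular, the bound $\sqrt{2h_0C/(t+1)}$ of Lacoste-Julien (2016) cannot be improved by any constant factor.
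\end{abstract}

\section{Introduction}
We study the cost of finding an approximate stationary point of
\begin{equation}\label{eq:problem}
\min_{\x\in\M} f(\x),
\end{equation}
for a \emph{compact convex} set $\M\subset\R^d$ and a continuously differentiable $f$ that need not be convex. Stationarity is measured by the \emph{Frank-Wolfe gap}
\[
g(\x):=\max_{\s\in\M}\ip{-\nabla f(\x)}{\s-\x}.
\]
The Frank-Wolfe (FW) algorithm \citep{fw} computes a maximizer $\s^{(t)}$ of this expression at the current point $\x^{(t)}$, and moves to $\x^{(t+1)}:=\x^{(t)}+\gamma_t(\s^{(t)}-\x^{(t)})$. The step $\gamma_t\in[0,1]$ comes from an exact line-search (option~I) or equals $\min\{g(\x^{(t)})/C,1\}$ (option~II). Here $C$ is an upper bound on the curvature constant $C_f$, recalled in~\eqref{eq:Cf} below.

\citet{lj} proved an $O(1/\sqrt t)$ rate for both options. If $h_0$ bounds the initial suboptimality, his proof gives
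\begin{equation}\label{eq:lj}
\min_{0\le k\le t} g(\x^{(k)})\le\sqrt{\frac{2h_0C}{t+1}}\qquad\text{for } t+1\ge 2h_0/C .
\end{equation}
He left open whether the slow example of \citet{cgt} for gradient descent has a counterpart for FW on a compact domain.

Even granting that the exponent in~\eqref{eq:lj} is right, Euclidean results suggest two ways to improve the bound. First, the same short argument gives the constant $\sqrt2$ for gradient descent, and there the constant is loose \citep{akz}. Second, nearly convex objectives admit accelerated methods \citep{cdhs18}. One may also expect a gain from FW variants that reoptimize over all the atoms found so far.

We show that only one asymptotic improvement is possible in the worst case. Let $\mu$ bound $C_{-f}$, an affine invariant measure of the non-convexity of $f$. Then $2h_0$ can be replaced by $\min\{2h_0,\mu\}$, without changing the algorithm. After this replacement, no method has a better leading constant over domains of arbitrary dimension. The number of oracle rounds that is necessary and sufficient to reach gap $\epsilon$ is
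\begin{equation}\label{eq:main}
(1+o(1))\,\frac{C\min\{2h_0,\mu\}}{\epsilon^2}\qquad\text{as }\epsilon\to0 .
\end{equation}
The upper bound is a short combination of known arguments. Our contribution is the lower bound. It allows a method, in a single round, to learn all the derivatives of $f$ on the whole convex hull of its queries. It therefore covers line-search and fully-corrective steps at no extra charge. The case $\mu=\infty$ is exactly the setting of~\eqref{eq:lj}.

\section{Result}
The curvature constant of $f$ on $\M$ is \citep{jaggi}
\begin{equation}\label{eq:Cf}
C_f:=\sup_{\x,\s\in\M,\ \gamma\in(0,1]}\ \frac{2}{\gamma^2}\Big(f(\x+\gamma(\s-\x))-f(\x)-\gamma\ip{\nabla f(\x)}{\s-\x}\Big).
\end{equation}
It only controls $f$ from above, and $C_{-f}$ controls $f$ from below. If $\nabla f$ is $L$-Lipschitz for some norm, both constants are at most $L\operatorname{diam}(\M)^2$. We write $\mathcal P(C,\mu,h_0)$ for the class of problems $(\M,f,\x^{(0)})$, in any dimension, with
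\[
C_f\le C,\qquad C_{-f}\le\mu,\qquad f(\x^{(0)})-\min_\M f\le h_0 .
\]

A \emph{method of width $Q$} is a possibly randomized procedure that knows $\M$, $\x^{(0)}$, $C$, $\mu$ and $h_0$, and has unlimited computing power. It works in rounds. In round $j=1,2,\dots$ it submits at most $Q$ points of $\M$. Let $\Hull_j$ be the convex hull of all points submitted in rounds $1,\dots,j$. The method then receives the value of $f$, and all derivatives of $f$ that exist, at every point of $\Hull_j$.

FW is a method of width one, with either option and with any tie-breaking rule that uses only the information received. It submits $\x^{(0)},\s^{(0)},\s^{(1)},\dots$, and $\Hull_{t+1}$ contains $\x^{(0)},\dots,\x^{(t)}$. The same is true of the away-step, pairwise and fully-corrective variants \citep{ljj} started from a single atom, even if the corrections are solved to global optimality.

\begin{theorem}[Optimality of FW on non-convex objectives]\label{thm:main}
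Let $C,h_0\in(0,\infty)$ and $\mu\in(0,\infty]$, and set $h:=\min\{h_0,\mu/2\}$.
\begin{enumerate}
\item[(a)] Let $0<\epsilon\le C$. On every problem of $\mathcal P(C,\mu,h_0)$, FW with option I or II has $g(\x^{(t)})\le\epsilon$ for some
\[
t\le \frac{2Ch}{\epsilon^2}+\frac{4C}{\epsilon}.
\]
\item[(b)] There is an absolute constant $A\ge3$ with the following property. Let $Q\ge1$, $0<\delta\le 1/A$ and $0<\epsilon\le\delta^{11}\min\{h,C^2/h\}$. Then there are a polytope $\M$, a random $C^\infty$ function $f$ drawn from a finite family, and an integer
\[
T\ge(1-A\delta)\,\frac{2Ch}{\epsilon^2},
\]
such that $(\M,f,\x^{(0)})\in\mathcal P(C,\mu,h_0)$ for every realization of $f$ and every $\x^{(0)}\in\M$, and every method of width $Q$ satisfies
\[
\mathbb P\big(g(\x)>\epsilon\ \text{ for all }\x\in\Hull_T\big)\ge1-\delta .
\]
For fixed $\delta$ and $h/C$, the dimension of $\M$ is polynomial in $Q$ and $C/\epsilon$.
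\end{enumerate}
\end{theorem}

The ratio of the two bounds tends to one whenever $\epsilon/\min\{h,C^2/h\}\to0$. For nearly convex problems, with $\mu\le 2\min\{h_0,C\}$, formula~\eqref{eq:main} thus only needs $\epsilon/\mu\to0$.

To explain the idea of part (b), take $C=1$. A FW step at gap $\epsilon$ gains at least $\epsilon^2/2$. We must therefore concede only slightly more than this per round, on average, and we must leave no stationary point along the way. The construction has three levels.
\begin{itemize}
\item A \emph{cell} hides one useful coordinate behind $m$ layers of decoys. Initially all coordinates have the same slope $\epsilon$. A round exposes one layer, and a layer is worth about $\epsilon^2/2$.
\item A \emph{stage} is a chain of cells, in which the useful coordinate of each cell switches on the next cell. There is only one switch per $m$ rounds, so the switches can be slow and cost almost nothing in value or curvature. A stage keeps its curvature close to one as long as its total height is small.
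\item To reach height $h$, we take a weighted average of many vertically shifted stages, with weights that depend on further variables. Averaging keeps the curvatures of the stages from adding up. The variation of the weights creates a negative curvature of about $2h$, which is what the condition $2h\le\mu$ allows.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $g_k:=g(\x^{(k)})$ and $e_k:=f(\x^{(k)})-\min_\M f$. By~\eqref{eq:Cf}, both options satisfy
\begin{equation}\label{eq:descent}
e_{k+1}\le e_k-\gamma g_k+\gamma^2C/2\qquad\text{for all }\gamma\in[0,1].
\end{equation}
Suppose that $g_0,\dots,g_{t-1}>\epsilon$. The choice $\gamma=\epsilon/C$ shows that each of the first $t$ steps gains at least $\epsilon^2/(2C)$. Hence
\begin{equation}\label{eq:count}
t\le k+2Ce_k/\epsilon^2\qquad\text{for every }k\ge0 .
\end{equation}
With $k=0$ we get $t\le 2Ch_0/\epsilon^2$.

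Now let $\mu<\infty$. Applying~\eqref{eq:Cf} to $-f$, with $\gamma=1$ and $\s$ a global minimizer, gives $r_k:=e_k-\mu/2\le g_k$. So~\eqref{eq:descent} implies $r_{k+1}\le(1-\gamma)r_k+\gamma^2C/2$. This is the recursion of the convex case \citep{jaggi}, and induction with $\gamma=2/(k+2)$ gives $r_k\le2C/(k+2)$ for $k\ge1$. For $k=\lfloor2C/\epsilon\rfloor$ we obtain $e_k\le\mu/2+\epsilon$, and~\eqref{eq:count} gives $t\le C\mu/\epsilon^2+4C/\epsilon$.
\end{proof}

We now build the instance for part (b). By scaling $f$ we may take $C=1$. All constants in $O(\cdot)$ are absolute, and $\delta$ is smaller than a suitable absolute constant. We first meet the constraints of the class up to factors $1+O(\delta)$, and remove these factors at the end. To leave room for that step, we only assume
\begin{equation}\label{eq:eps}
\epsilon\le2\delta^{11}\min\{h,1/h\}=2\delta^{11}\eta^2/h,\qquad\text{where }\eta:=\min\{1,h\}.
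\end{equation}

\paragraph{Parameters.}
The number $m$ of layers in a cell, the number $K$ of stages and the height $H$ of a stage are
\[
m:=\lceil\delta^{-3}/\eta\rceil,\qquad K:=\lceil hm/\delta^2\rceil,\qquad H:=h/K .
\]
Both ceilings are applied to numbers that are at least one. Thus $m\le2\delta^{-3}/\eta$ and $K\le2hm/\delta^2\le4\delta^{-5}h/\eta$. Together with~\eqref{eq:eps}, this gives
\begin{equation}\label{eq:par1}
\delta^2/2\le mH\le\delta^2,\qquad H\le\delta^5\eta,\qquad m\epsilon\le4\delta^8,\qquad K\epsilon\le8\delta^6\eta .
\end{equation}

We use three nondecreasing $C^\infty$ functions on $\R$.
\begin{itemize}
\item $\varphi(u)=\epsilon u$ for $u\le\delta\epsilon$, $\ \varphi(u)=(\frac12+2\delta)\epsilon^2$ for $u\ge2\epsilon$, and $-1\le\varphi''\le0$.
\item $q(u)=0$ for $u\le\delta$, $\ q(1)=1$, and $0\le q''\le2/(1-2\delta)^2$. In particular $0\le q'\le3$ on $[0,1]$.
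\item $\Gamma(u)=0$ for $u\le\frac12$ and $\Gamma(u)=1$ for $u\ge1$. This function is fixed independently of all parameters.
\end{itemize}
To obtain $\varphi$, convolve $u\mapsto\int_0^u\min\{\epsilon,((1+2\delta)\epsilon-v)_+\}\,dv$ with an even smooth probability density supported in $[-\delta\epsilon,\delta\epsilon]$. To obtain $q$, convolve $(u-2\delta)_+^2$ with such a density supported in $[-\delta,\delta]$, and divide by the value at $1$, which is at least $(1-2\delta)^2$.

\paragraph{Cells.}
It is convenient to build rewards, which will enter $f$ with a minus sign. Let $b:=\delta m\epsilon$. For $\uu=(u_0,\dots,u_m)$, define the reward and the switch of a cell by
\[
W(\uu):=\sum_{l=0}^{m-1}\varphi(u_l)+\big(\varphi(u_m-b)+\epsilon b\big),\qquad G(\uu):=\Gamma(u_m/b).
\]
The term in parentheses equals $\epsilon u_m$ when $u_m\le b$. Both $W$ and $G$ are nondecreasing in each coordinate. Their partial derivatives in $u_l$ vanish when $u_l\ge\bar u_l$, where
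\[
\bar\uu:=(2\epsilon,\dots,2\epsilon,\,b+2\epsilon),\qquad a:=\|\bar\uu\|_1\le3m\epsilon .
\]
For $\uu\ge0$ we have $0\le W(\uu)\le w:=W(\bar\uu)$, and
\begin{equation}\label{eq:w}
\tfrac12m\epsilon^2\le w=(m+1)(\tfrac12+2\delta)\epsilon^2+\delta m\epsilon^2=\big(\tfrac12+O(\delta)\big)m\epsilon^2\le m\epsilon^2 .
\end{equation}

\paragraph{Stages.}
A stage has $n:=\lfloor H/w\rfloor$ cells, and we set $n':=\lceil\delta n\rceil$. By~\eqref{eq:par1} and~\eqref{eq:w}, $H/w\ge\delta^2/(2m^2\epsilon^2)\ge2/\delta$. It follows that
\begin{equation}\label{eq:par2}
(1-\delta)H\le nw\le H,\qquad n'\le2\delta n,\qquad \epsilon na\le6H,
\end{equation}
and that
\begin{equation}\label{eq:par3}
\rho:=a\sqrt n\le\sqrt{18mH}\le5\delta,\qquad n'b^2\ge\delta^3m\,nw\ge\delta^5/4 .
\end{equation}
The variable of a stage is $\y=(\y_1,\dots,\y_n)$, with $\y_i=(y_{i,0},\dots,y_{i,m})$. It ranges over the polytope
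\[
\Y:=\Big\{\y\ge0:\ \sum_{i=1}^n\big(\|\y_i\|_1-a\big)_+\le1\Big\}.
\]
So each cell has its own budget $a$, and the cells share one further unit of mass. With the convention $G(\y_0):=1$, define
\[
R(\y):=\sum_{i=1}^nG(\y_{i-1})\,W(\y_i),\qquad P(\y):=\frac1{n'}\sum_{i=n-n'+1}^{n}G(\y_i).
\]
On $\Y$ we have $0\le R\le H$ and $0\le P\le1$. We call $\y$ \emph{finished} if $y_{i,m}\ge b$ for all $i$. In that case $P(\y)=1$.

By a \emph{segment} of a convex set we mean a map $\gamma\mapsto(1-\gamma)\bm p+\gamma\s$ on $[0,1]$, with $\bm p$ and $\s$ in the set. Dots denote derivatives in $\gamma$.

\begin{lemma}\label{lem:stage}
\begin{enumerate}
\item[(i)] Along every segment of $\Y$,
\[
-1-O(\delta)\le\ddot R\le O(\delta\eta),\qquad|\dot R|=O(\delta\eta),\qquad|\dot P|+|\ddot P|=O(\delta^{-5}).
\]
\item[(ii)] If $\y\in\Y$ is not finished, there is $\s\in\Y$ with $\ip{\nabla R(\y)}{\s-\y}\ge\epsilon$ and $\ip{\nabla P(\y)}{\s-\y}\ge0$.
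\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every $\y\in\Y$ satisfies $\sum_i\|\y_i\|_1\le na+1$ and $\|\y\|_2\le(\sum_i\|\y_i\|_1^2)^{1/2}\le1+\rho$. Consider a point $\y=(1-\gamma)\bm p+\gamma\s$ of a segment, and put $\dd:=\s-\bm p$ and $D_i:=\|\dd_i\|_1$. Then
\[
\sum_iD_i\le2(na+1),\qquad\sum_iD_i^2\le4(1+\rho)^2=O(1).
\]
Write $W_i$ and $G_i$ for $W(\y_i)$ and $G(\y_i)$. From the definitions,
\[
|\dot W_i|\le\epsilon D_i,\qquad|\dot G_i|=O(D_i/b),\qquad|\ddot G_i|=O(D_i^2/b^2).
\]
By Cauchy--Schwarz, $|\dot P|=O(1/(b\sqrt{n'}))$. Also $|\ddot P|=O(1/(n'b^2))$. Both are $O(\delta^{-5})$ by~\eqref{eq:par3}. Since $w/b\le\epsilon/\delta$, the bounds~\eqref{eq:par1} and~\eqref{eq:par2} give
\[
|\dot R|=O\big((\epsilon+w/b)(na+1)\big)=O\big((H+\epsilon)/\delta\big)=O(\delta\eta).
\]
Next,
\[
\ddot R=\sum_iG_{i-1}\ddot W_i+\sum_i\big(2\dot G_{i-1}\dot W_i+\ddot G_{i-1}W_i\big).
\]
The absolute value of the second sum is $O(\epsilon/b+w/b^2)=O(1/(\delta^2m))=O(\delta\eta)$.

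For the first sum, let $I$ be the set of coordinates $(i,l)$ with $y_{i,l}<\bar u_l$. Only these coordinates contribute, so the sum lies in $[-\|\dd_I\|_2^2,\,0]$. We have $\|\y_I\|_2\le\sqrt n\,\|\bar\uu\|_2\le\rho$. Since $\bm p,\s\ge0$, we also have $0\le(1-\gamma)\bm p_I\le\y_I$ and $0\le\gamma\s_I\le\y_I$. Hence one of $\|\bm p_I\|_2$ and $\|\s_I\|_2$ is at most $2\rho$, while the other is at most $1+\rho$. This gives $\|\dd_I\|_2\le1+3\rho=1+O(\delta)$.

(ii) Let $i$ be the first index with $y_{i,m}<b$. Let $\bar\y:=(\bar\uu,\dots,\bar\uu)$ and $\s:=\bar\y+\bm e_{i,m}$, where $\bm e_{i,m}$ is a coordinate vector. Then $\s\in\Y$. All partial derivatives of $R$ and $P$ at $\y$ are nonnegative, and they vanish at the coordinates where $\y$ exceeds $\bar\y$. So both gradients have a nonnegative inner product with $\bar\y-\y$ and with $\bm e_{i,m}$. Finally $G(\y_{i-1})=1$, so that $\partial R/\partial y_{i,m}\ge\varphi'(y_{i,m}-b)=\epsilon$.
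\end{proof}

\paragraph{Averaging the stages.}
Let $\D$ be the set of tuples $(\bm c,\y^1,\dots,\y^K)$ with $\y^k\in\Y$ and $1\ge c_2\ge\dots\ge c_K\ge0$. We use the constants $c_1:=1$ and $c_{K+1}:=0$, and set
\[
\pi_k:=q(c_k)-q(c_{k+1}),\qquad V_k:=(k-1)H+R(\y^k)\qquad(1\le k\le K).
\]
On $\D$, the $\pi_k$ are nonnegative and sum to one, and $0\le V_1\le\dots\le V_K\le h$. The total reward is
\begin{align}
\Phi&:=\sum_{k=1}^K\pi_kV_k+3\epsilon\sum_{k=1}^{K-1}c_{k+1}P(\y^k)\label{eq:Phi1}\\
&\phantom{:}=V_1+\sum_{k=2}^Kq(c_k)(V_k-V_{k-1})+3\epsilon\sum_{k=1}^{K-1}c_{k+1}P(\y^k).\label{eq:Phi2}
\end{align}
The last sum provides a slope from a finished stage towards the next one.

\begin{lemma}\label{lem:Phi}
\begin{enumerate}
\item[(i)] On $\D$ we have $0\le\Phi\le(1+O(\delta))h$.
\item[(ii)] Along every segment of $\D$, we have $-1-O(\delta)\le\ddot\Phi\le(1+O(\delta))\,2h$.
\item[(iii)] At every point of $\D$ where $\y^K$ is not finished, the FW gap of $-\Phi$ over $\D$ is at least $\epsilon$.
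\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:Phi1}, $0\le\Phi\le h+3K\epsilon$. Now apply~\eqref{eq:par1}.

(ii) Differentiate~\eqref{eq:Phi1} twice. We sum the terms $\ddot\pi_kV_k$ by parts, as in~\eqref{eq:Phi2}, and bound the terms that contain $P$ by Lemma~\ref{lem:stage}. This gives
\[
\ddot\Phi=\sum_{k=1}^K\pi_k\ddot V_k+\sum_{k=2}^Kq''(c_k)\,\dot c_k^2\,(V_k-V_{k-1})+2\sum_{k=1}^K\dot\pi_k\dot V_k+O(K\epsilon\delta^{-5}).
\]
The last term is $O(\delta\eta)$ by~\eqref{eq:par1}. The first sum is a convex combination, so by Lemma~\ref{lem:stage} it lies between $-1-O(\delta)$ and $O(\delta\eta)$. The second sum has nonnegative terms. Since $|\dot c_k|\le1$ and $V_K-V_1\le h$, it is at most $2h/(1-2\delta)^2$.

For the third sum, note that $\sum_k|\dot\pi_k|$ is the total variation of the sequence $(q'(c_k)\dot c_k)_{k=1}^{K+1}$. The sequence $(q'(c_k))$ is monotone with values in $[0,3]$. The sequence $(\dot c_k)$ is the difference of two monotone sequences in $[0,1]$, so its total variation is at most $2$. Hence $\sum_k|\dot\pi_k|\le3\cdot2+3\cdot1=9$, and the third sum is $O(\delta\eta)$ by Lemma~\ref{lem:stage}. The claim follows because $\eta=\min\{1,h\}$.

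(iii) We differentiate $\Phi$ towards the following point of $\D$. Each $c_k$ is replaced by $1$, each finished $\y^k$ is kept, and each unfinished $\y^k$ is replaced by the point of Lemma~\ref{lem:stage}(ii).

By~\eqref{eq:Phi1}, an unfinished $\y^k$ contributes at least $\epsilon\pi_k$ to this derivative. By~\eqref{eq:Phi2}, $\partial\Phi/\partial c_{k+1}\ge3\epsilon P(\y^k)\ge0$, so every $c_{k+1}$ contributes a nonnegative amount. If $\y^k$ is finished, then $k<K$, and $c_{k+1}$ contributes at least
\[
3\epsilon(1-c_{k+1})\ge\epsilon\big(1-q(c_{k+1})\big)\ge\epsilon\pi_k .
\]
The derivative is thus at least $\epsilon\sum_k\pi_k=\epsilon$.
\end{proof}

\paragraph{Hiding the coordinates.}
Let $N\ge2$ be an integer, to be chosen below, and let $[N]:=\{1,\dots,N\}$. A point $\x$ of our domain consists of a vector $\x^0$ indexed by the words of $[N]^{K-1}$ and, for each stage $k$ and cell $i$, a vector $\x^k_i$ indexed by the words of $[N]^m$. The domain is the polytope
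\[
\M:=\Big\{\x\ge0:\ \|\x^0\|_1=1,\quad\sum_{i=1}^n\big(\|\x^k_i\|_1-a\big)_+\le1\ \text{ for all }k\Big\}\subset\R^d,
\]
with $d=N^{K-1}+KnN^m$. Draw secret words $\sigma^0\in[N]^{K-1}$ and $\sigma^k_i\in[N]^m$, with all letters independent and uniform. They define linear functions of $\x\in\R^d$:
\begin{itemize}
\item $c_{k+1}(\x)$, for $1\le k<K$, is the sum of the entries of $\x^0$ over the words that share their first $k$ letters with $\sigma^0$;
\item $y^k_{i,l}(\x)$, for $0\le l\le m$, is the sum of the entries of $\x^k_i$ over the words whose longest common prefix with $\sigma^k_i$ has length exactly $l$.
\end{itemize}
The objective is the $C^\infty$ function
\[
f(\x):=-\Phi\big(\bm c(\x),\y^1(\x),\dots,\y^K(\x)\big).
\]
Every prefix length occurs, because $N\ge2$. So the linear map above sends $\M$ \emph{onto} $\D$, and the gap of $f$ at $\x$ equals the gap of $-\Phi$ at the image of $\x$. The map also sends segments to segments. Lemma~\ref{lem:Phi} and Taylor's formula therefore give
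\begin{equation}\label{eq:class}
C_f\le1+O(\delta),\qquad C_{-f}\le(1+O(\delta))\,2h,\qquad\max_\M f-\min_\M f\le(1+O(\delta))\,h .
\end{equation}

List the triples $(k,i,l)$ with $1\le k\le K$, $1\le i\le n-n'$ and $1\le l\le m$ in lexicographic order. By~\eqref{eq:w} and~\eqref{eq:par2}, their number is
\begin{equation}\label{eq:T}
T:=K(n-n')m\ge(1-2\delta)(1-\delta)\,\frac{KHm}{w}\ge(1-O(\delta))\,\frac{2h}{\epsilon^2}.
\end{equation}
If $(k,i,l)$ is the $j$-th triple, we say that the following letters are \emph{known at time $j$}:
\begin{itemize}
\item the first $k-1$ letters of $\sigma^0$;
\item all letters of the words $\sigma^{k'}_{i'}$ with $k'<k$, or with $k'=k$ and $i'<i$;
\item the first $l-1$ letters of $\sigma^k_i$.
\end{itemize}
No letter is known at time $1$, and the set of known letters grows with $j$.

We attach one linear function to each secret letter: $c_{k+1}$ to letter $k$ of $\sigma^0$, and $y^k_{i,l}$ to letter $l$ of $\sigma^k_i$. Let $Z_j$ be the set of $\x\in\R^d$ at which every function attached to a letter unknown at time $j$ is less than $\delta\epsilon$. These sets are open and convex, and $Z_1\subseteq\dots\subseteq Z_T$.

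\begin{lemma}\label{lem:hide}
For $j<T$, the function $f$ coincides on $Z_j$ with a $C^\infty$ function $f_j:\R^d\to\R$ that is determined by the letters known at time $j+1$. Moreover, $g\ge\epsilon$ on $Z_T\cap\M$.
\end{lemma}

\begin{proof}
Let $(k,i,l)$ be the $j$-th triple, for some $j\le T$, and let $\x\in Z_j$. The last letter of $\sigma^k_i$ is unknown, as are the last letters of all later cells. Since $\delta\epsilon\le b/2$, the switch $G$ vanishes on all of these cells. In particular $\y^K$ is not finished, and the second claim follows from Lemma~\ref{lem:Phi}(iii).

As $i\le n-n'$, we also get $P(\y^{k'})=0$ for $k'\ge k$. For $k'>k$ we have $c_{k'}<\delta\epsilon\le\delta$, so $q(c_{k'})=0$. Thus~\eqref{eq:Phi2} reduces to
\[
\Phi=V_1+\sum_{k'=2}^kq(c_{k'})(V_{k'}-V_{k'-1})+3\epsilon\sum_{k'=1}^{k-1}c_{k'+1}P(\y^{k'}),
\]
with
\[
V_k=(k-1)H+\sum_{i'=1}^iG(\y^k_{i'-1})\,W(\y^k_{i'}).
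\]
Everything in these two formulas except $W(\y^k_i)$ is determined by the letters known at time $j$. For $l'\ge l$ we have $y^k_{i,l'}<\delta\epsilon$, and in this range $W$ is linear with slope $\epsilon$ in that coordinate. So
\[
W(\y^k_i)=\sum_{l'<l}\varphi(y^k_{i,l'})+\epsilon\sum_{l'\ge l}y^k_{i,l'} .
\]
The functions $y^k_{i,l'}$ with $l'<l$, and the sum $\sum_{l'\ge l}y^k_{i,l'}$, are determined by the first $l$ letters of $\sigma^k_i$. These letters are known at time $j+1$. We define $-f_j$ on all of $\R^d$ by the three displayed formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\Lambda:=Knm+K-1$ be the number of secret letters, and take
\[
N:=\lceil2\Lambda TQ/(\delta^2\epsilon)\rceil .
\]
Fix a method of width $Q$ and condition on its internal randomness. Consider the \emph{simulated run} in which round $j<T$ is answered with $f_j$ in place of $f$. If these answers become inconsistent, let the method submit a fixed point of $\M$ from then on. By Lemma~\ref{lem:hide}, a point $\x$ submitted in round $j$ of this run depends only on the letters known at time $j$.

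Take a letter that is unknown at time $j$. It is uniform on $[N]$ and independent of $\x$. The function attached to it is at most the mass, in the relevant vector $\x^0$ or $\x^k_i$, of the words that have this letter in the same position. That vector has total mass at most $1+a\le2$, so the function has expectation at most $2/N$ at $\x$. By Markov's inequality, it is at least $\delta\epsilon$ with probability at most $2/(N\delta\epsilon)$. A union bound over letters and submitted points shows that, with probability at least $1-\delta$, all points of round $j$ lie in $Z_j$, for every $j\le T$.

On this event $\Hull_j\subseteq Z_j$ for all $j\le T$, because the sets $Z_j$ are convex and nested. Since $Z_j$ is open, $f$ and $f_j$ have the same values and derivatives on $\Hull_j$. By induction on $j$, the true run submits the same points as the simulated run in rounds $1,\dots,T$. Lemma~\ref{lem:hide} now gives $g\ge\epsilon$ on $\Hull_T$.

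It remains to remove the slack in~\eqref{eq:class}. Let $\kappa=1+O(\delta)$, with $1<\kappa\le\sqrt2$, bound the three factors that appear there. Given $\epsilon$ as in the theorem, carry out the construction with $\kappa^2\epsilon$, which satisfies~\eqref{eq:eps}, and divide the objective by $\kappa$. The resulting function has $C_f\le1$, $C_{-f}\le2h\le\mu$ and $\max_\M f-\min_\M f\le h\le h_0$. With probability at least $1-\delta$, its gap on $\Hull_T$ is at least $\kappa\epsilon>\epsilon$. By~\eqref{eq:T}, we still have $T\ge(1-O(\delta))\,2h/\epsilon^2$.

Finally, $m$ and $K$ depend only on $\delta$ and $h$, while $n$ and $N$ are polynomially bounded in $Q$ and $1/\epsilon$. This gives the claim on the dimension.
\end{proof}

We can now state the result as a rate. Fix $C,\mu,h_0$ as in Theorem~\ref{thm:main}, and any sequence of finite widths $Q_t\ge1$. Let $\epsilon^{\rm FW}_t$ be the supremum of $\min_{k\le t}g(\x^{(k)})$ over $\mathcal P(C,\mu,h_0)$, for FW with either option. Let $\epsilon^*_t$ be the infimum of the $\epsilon$ for which some method of width $Q_t$ ensures, on every problem of the class, that $\Hull_{t+1}$ contains a point of gap at most $\epsilon$ with probability at least $1/2$.

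\begin{corollary}\label{cor:rate}
We have
\[
\lim_{t\to\infty}\sqrt t\,\epsilon^*_t=\lim_{t\to\infty}\sqrt t\,\epsilon^{\rm FW}_t=\sqrt{C\min\{2h_0,\mu\}} .
\]
The same holds if the domains are restricted to probability simplices, to Birkhoff polytopes, or to spectrahedra $\{X\succeq0:\operatorname{tr}X=1\}$, in each case of unrestricted dimension.
\end{corollary}

\begin{proof}
FW is a method of width one, so $\epsilon^*_t\le\epsilon^{\rm FW}_t$. Theorem~\ref{thm:main}(a) gives $\limsup\sqrt t\,\epsilon^{\rm FW}_t\le\sqrt{2Ch}$.

Fix $\delta<1/A$. For large $t$, Theorem~\ref{thm:main}(b) applies with $Q=Q_t$ and $\epsilon=\sqrt{(1-A\delta)2Ch/(t+1)}$, and it gives $T\ge t+1$. Every method then succeeds with probability at most $\delta<1/2$ on some realization of $f$. Hence $\epsilon^*_t\ge\epsilon$. Letting $t\to\infty$ and then $\delta\to0$ proves the first claim.

For the second claim, let $\Pi$ be an affine map from a compact convex set $\M'$ onto $\M$. Then $f\circ\Pi$ has the same curvature constants, range and gaps as $f$. A method for $f\circ\Pi$ can be simulated by submitting the images of its points. So the lower bound transfers to $\M'$. Every polytope is an affine image of a simplex, and every simplex is the image of a Birkhoff polytope (take the first row) and of a spectrahedron (take the diagonal).
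\end{proof}

The dimension of our instances grows with $t$, and the passage to a simplex can increase it exponentially. We make no claim about fixed dimension or about Euclidean balls. The constant is sharp in terms of $C_f$ and $C_{-f}$. We do not determine the best constant in terms of the larger quantity $L\operatorname{diam}(\M)^2$.

\section{Related work}

\paragraph{FW methods.}
The closest work is \citet{lj}. Theorem~\ref{thm:main}(a) combines his descent argument with the convex recursion in \citet{jaggi}, and Corollary~\ref{cor:rate} with $\mu=\infty$ shows that his bound~\eqref{eq:lj} is asymptotically exact. For convex objectives, \citet{jaggi} and \citet{lan} give $\Omega(1/t)$ lower bounds based on the sparsity of the iterates. \citet{halbey} and \citet{grimmer} give lower bounds over strongly convex sets. Those results concern FW itself, or methods that see the domain through a linear minimization oracle. In our model the domain is known, and the difficulty lies only in learning $f$.

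\paragraph{Unconstrained gradient methods.}
\citet{cgt} showed that the exponent $2$ in $\epsilon^{-2}$ is sharp for gradient descent. \citet{cdhs20} extended this to all randomized methods in high dimension, and \citet{zhou} studied parallel queries. Two recent preprints obtain the exponent in sufficiently large fixed dimension \citep{fixed1,fixed2}. The order $\epsilon^{-2}$ in Theorem~\ref{thm:main}(b) is therefore expected, but these works do not identify the leading constant. Our stages borrow from \citet{cdhs20} the idea of a chain in which one coordinate multiplicatively switches on the reward of the next. The decoy layers and the averaging of stages are what make the constant exact.

Two Euclidean improvements have no analogue in the affine invariant class. For gradient descent with step $1/L$, \citet{akz} prove the tight bound $\sqrt{4Lh_0/(3t+2)}$ on the smallest gradient norm, which beats the classical $\sqrt{2Lh_0/(t+1)}$. When the Hessian lies between $-\ell I$ and $LI$ with $\ell\ll L$, \citet{cdhs18} reduce the leading term of the complexity from $Lh_0/\epsilon^2$ to $\sqrt{L\ell}\,h_0/\epsilon^2$, up to logarithms. In contrast, for $2h_0\le\mu\ll C$ the complexity~\eqref{eq:main} remains $(1+o(1))\,2Ch_0/\epsilon^2$.

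Exact oracle complexities are known in the smooth convex case \citep{drori}. We are not aware of an earlier lower bound for non-convex stationarity that matches the leading constant of an algorithm against randomized methods that see both values and derivatives.

\paragraph{Constrained gradient methods.}
\citet{gn} proved that FW is optimal, up to a logarithmic factor, for smooth convex minimization over high-dimensional boxes. Theorem~\ref{thm:main} can be read as a non-convex counterpart, on other domains, with no loss in the leading term. Lower bounds against parallel queries go back to \citet{nem}, and \citet{dg} extended them to randomized methods in non-Euclidean geometries. Our simulated run is the standard argument of that literature. Hiding a solution behind layers of decreasing size, which can only be exposed one per round, is an idea used by \citet{bs} for submodular maximization.

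\end{document}
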